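\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}

\title{Quadratic constraints with indicator variables: Approximate convex hulls of linear size and the exact gap of the perspective relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Euclidean ball in $\R^n$ with an indicator variable attached to each coordinate. G\'omez and Xie described its convex hull as an intersection of infinitely many polyhedra, over which optimization is itself NP-hard. We give one explicit second-order cone formulation, of size $O(n\varepsilon^{-1}\log\varepsilon^{-1})$, that lies between the convex hulls for radius $1$ and radius $1+\varepsilon$. Under arbitrary constraints on the indicators, the same holds with $n$ replaced by the number of arcs of a decision diagram for the constraints. We show that the dependence on $1/\varepsilon$ cannot be subpolynomial. We also compute, for every constraint set, the exact gap of the perspective relaxation with big-M inequalities. For matroids it is at most $\sqrt{9/8}\approx1.061$.
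\end{abstract}

\section{Introduction}

Let $Z\subseteq\{0,1\}^n$ be nonempty. This note is concerned with the convex hull of
\[
X=\{(x,z)\in\R^n\times Z:\ \|x\|_2^2\le1,\ x\circ(\ones-z)=0\},
\]
where $\circ$ is the entry-wise product. We identify binary vectors with subsets of $[n]=\{1,\dots,n\}$, and we use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

For $Q\subseteq\R^n\times\R^n$ and $\rho>0$, let $\rho*Q=\{(\rho x,z):(x,z)\in Q\}$. Then $\rho*\conv(X)$ is the exact convex hull for the ball of radius $\rho$. A \emph{relaxation} is a convex set $Q\supseteq X$, and its \emph{gap} is
\[
\gap(Q)=\inf\{\rho\ge1:\ Q\subseteq\rho*\conv(X)\}.
\]
No error is allowed in $z$. For any objective and any side constraints, the bound given by $Q$ lies between the bounds given by the exact hulls for the radii $1$ and $\gap(Q)$.

The \emph{size} of a second-order cone (SOCP) formulation is its number of variables, linear constraints and three-dimensional cones. Auxiliary variables and real coefficients are allowed.

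\subsection{Applications}

We recall three uses of $X$ from \cite{GX}. With $Z=\{z:\|z\|_1\le k\}$, it is the feasible region of sparse principal component analysis. It arises from a general constraint $y'\Sigma y\le b$ with indicators after a diagonal part of $\Sigma$ is split off. It also serves in robust optimization as an uncertainty set that is both ellipsoidal and sparse. In each case $X$ is part of a larger model, so one needs a single relaxation that is accurate in all directions.

\subsection{Known descriptions and outline}

The main theorem of G\'omez and Xie \cite[Theorem 1]{GX} states that
\begin{equation}\label{eq:GX}
\conv(X)=\bigcap_{\alpha\in\R^n}P(\alpha),\qquad
P(\alpha)=\conv\Big\{(x,z)\in\R^n\times Z:\ \sum_i|\alpha_ix_i|\le\sqrt{\textstyle\sum_i\alpha_i^2z_i}\Big\}.
\end{equation}
The intersection is infinite, and only some facets of the polyhedra $P(\alpha)$ are known \cite{AA,SPZ}. The tractable substitute proposed in \cite{GX} is the perspective relaxation
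\[
R_{\rm persp}=\Big\{(x,z)\in\R^n\times\conv(Z):\ \sum_ix_i^2/z_i\le1\Big\}.
\]
By results of Atamt\"urk and G\'omez \cite{AG}, it is accurate within a factor $5/4$ for linear objectives that satisfy a sign condition.

More is known about neighboring sets. Under a cardinality constraint, the projection of $\conv(X)$ onto $x$ is described in \cite{KTR}. The ball without indicators has polyhedral approximations of size $O(n\log\varepsilon^{-1})$ \cite{BN}. Recent work convexifies \emph{epigraphs} of structured quadratics with indicators \cite{CFGHL,FG}, in the first case by decision diagrams. This does not give the hull of a quadratic constraint: in the separable case, bounding the epigraph variable in the hull returns $R_{\rm persp}$.

The closest general technique is to discretize and write a dynamic program as a flow, in the spirit of \cite{MRC,BM,DH}. Rounding each $x_i^2$ up to a multiple of $\varepsilon/n$ gives gap $1+\varepsilon$ with size $O(n^3/\varepsilon^2)$ when $Z=\{0,1\}^n$. The grid depends on $n$ because every coordinate contributes an error.

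Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:GX} with an explicit formulation whose error does not grow with the number of coordinates. It has gap at most $1+\varepsilon$ and size $O(m\varepsilon^{-1}\log\varepsilon^{-1})$, where $m$ is the number of arcs of a decision diagram for $Z$. For $Z=\{0,1\}^n$ we have $m=2n$.

In \S\ref{sec:hard} we show that a compact formulation must have some error. In \S\ref{sec:hull} we prove the main result. In \S\ref{sec:relax} we find the exact gap of the perspective relaxation with big-M inequalities, and show that exponentially many of the polyhedra in \eqref{eq:GX} are needed to reduce it at all.

\section{Hardness of convexification}\label{sec:hard}

Linear optimization over $X$ is NP-hard \cite{GX}. Here we give a bound on formulation size that needs no complexity assumption. We use the following case of a theorem from a recent preprint of Pelleriti and Pokutta \cite[Main Theorem 4]{PP}. The later sections do not depend on it.

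\begin{quote}
There are constants $c,D>0$ such that, for all large $N$, some graph $G_N$ with $N$ vertices and maximum degree at most $D$ has the following property. Suppose that a projection of a spectrahedron contains the incidence vectors of all stable sets, and overestimates the maximum weight of a stable set by a factor of at most two for all $0/1$ weights. Then its linear matrix inequality has order at least $e^{cN}$. Linear equations are not counted.
\end{quote}

\begin{proposition}\label{prop:hard}
There is a constant $\kappa>0$ such that the following holds for $Z=\{0,1\}^n$ whenever $n$ and $1/\varepsilon$ are large enough. Every semidefinite formulation of a relaxation $Q$ with $\gap(Q)\le1+\varepsilon$ has order at least $\min\{2^n,1/\varepsilon\}^{\kappa}$.
\end{proposition}

\begin{proof}
We use a base-four encoding as in \cite{PV,PP}. Number the edges of $G_N$ as $e=0,1,\dots$, and assign one coordinate to each vertex and each edge. Set $w_e=4^e$ for edges, $w_v=\sum_{e\ni v}4^e$ for vertices, and $w_i=0$ for unused coordinates. Let $B=\sum_e4^e\le2^{DN}$. No carries occur, so a binary $z$ has $w'z=B$ exactly when $z_u+z_v+z_e=1$ for every edge $e=uv$. The vertex parts of these vectors are exactly the stable sets. Define
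\[
\bar Q=\Big\{(x,z)\in Q:\ w'z=B,\ \sum_i\sqrt{w_i}\,x_i=\sqrt B\Big\}.
\]
Every binary $z$ with $w'z=B$ extends to a point of $\bar Q$ by $x_i=z_i\sqrt{w_i/B}$.

Conversely, let $(x,z)\in\bar Q$. Then $(x/(1+\varepsilon),z)$ is the mean of a random point $(\hat x,\hat z)\in X$. By Cauchy--Schwarz, $\E\sqrt{w'\hat z}\ge\sqrt B/(1+\varepsilon)$. Since $\E\,w'\hat z=B$, we get
\[
\E\big(\sqrt{w'\hat z}-\sqrt B\big)^2\le2B\varepsilon.
\]
Every nonnegative integer $j\ne B$ satisfies $(\sqrt j-\sqrt B)^2\ge1/(6B)$. So the vertex part of $\hat z$ is stable except with probability $12B^2\varepsilon$.

If $12B^2N\varepsilon\le1$, the vertex part of $z$ therefore exceeds the optimal weight by at most one, for all $0/1$ weights. For nonzero weights the optimum is at least one, so the factor is at most two. Hence the formulation has order at least $e^{cN}$. Both $12B^2N\varepsilon\le1$ and $N+DN/2\le n$ hold when $N$ is a small constant times $\min\{n,\log_2(1/\varepsilon)\}$.
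\end{proof}

A three-dimensional second-order cone is a matrix inequality of order two. The bound thus applies to SOCP formulations, up to a factor of two.

\section{An explicit approximation of the convex hull}\label{sec:hull}

We first fix the way in which $Z$ is given.

\begin{definition}
A \emph{diagram} for $Z$ is an acyclic directed multigraph with a source $o$ and a sink $t\neq o$, in which every node lies on an $o$--$t$ path. Some arcs carry a label in $[n]$, no path repeats a label, and the label sets of the $o$--$t$ paths are exactly the members of $Z$. We write $E_i$ for the set of arcs labeled $i$, and $m$ for the total number of arcs.
\end{definition}

Every $Z$ has a diagram. We assume that all $E_i$ are nonempty, since otherwise $x_i=z_i=0$ can be dropped.

The formulation follows a path and records the norm of the coordinates seen so far on a grid $r_0<\dots<r_K$. When the norm falls between grid values, we think of the whole prefix as being rescaled at random to a grid value, with its mean preserved. This is free in a convex hull. The grid comes from a spiral, and the loss will depend only on the angle traveled along the spiral.

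Let $K\ge2$ be a power of two. Set
\[
\varphi=\frac{\pi}{2K},\qquad \theta_K=(\cos\varphi)^K,
\]
and, for $p=0,\dots,K$,
\[
\nu_p=(\cos\varphi)^{K-p},\qquad v_p=(r_p,s_p)=\nu_p(\sin p\varphi,\ \cos p\varphi).
\]
Then $0=r_0<\dots<r_K=1$, $s_0=\theta_K$ and $s_K=0$. We call $p$ a \emph{level}. Informally, $r_p$ is the norm already used and $s_p$ is the norm that we can guarantee to the remaining coordinates.

A \emph{move} is a triple $\mu=(p,q,h)$ such that $h\in\{1,2,4,\dots,K\}$, both $p$ and $q$ are multiples of $h$, and
\[
0\le p\le K,\qquad0\le q\le K-h,\qquad|q-p|\le23h^2.
\]
It starts at level $p$ and ends at level $q$ or $q+h$. Long moves thus use coarse grids. For each $h$ there are at most $(K/h+1)(46h+1)\le94K$ moves, so there are $O(K\log K)$ in total. To each move we attach the cone
\[
C_\mu=\Big\{(f,g,\xi)\in\R^3_+:\ \sqrt{r_p^2(f+g)^2+\xi^2}\le r_qf+r_{q+h}\,g\Big\}.
\]

\begin{definition}
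Introduce variables $(f_{e\mu},g_{e\mu},\xi_{e\mu})\in C_\mu$ for every arc $e$ and move $\mu=(p,q,h)$. The flows leaving and entering node $u$ at level $j$ are
\[
O_{uj}=\sum_{e\text{ leaving }u}\ \sum_{\mu:\,p=j}(f_{e\mu}+g_{e\mu}),\qquad
I_{uj}=\sum_{e\text{ entering }u}\Big(\sum_{\mu:\,q=j}f_{e\mu}+\sum_{\mu:\,q+h=j}g_{e\mu}\Big).
\]
Let $H_K$ be the set of all $(x,z)$ for which these variables can be chosen so that
\begin{subequations}\label{eq:H}
\begin{align}
&\sum_jO_{oj}=1,\qquad\sum_jI_{uj}=\sum_jO_{uj}&&u\ne o,t,\label{eq:flow}\\
&\sum_j(r_j-r_l)_+I_{uj}\le\sum_j(r_j-r_l)_+O_{uj}&&u\ne o,t,\quad0\le l<K,\label{eq:order}\\
&z_i=\sum_{e\in E_i}\sum_\mu(f_{e\mu}+g_{e\mu}),\qquad|x_i|\le\sum_{e\in E_i}\sum_\mu\xi_{e\mu}&&i\in[n].\label{eq:link}
\end{align}
\end{subequations}
\end{definition}

Flow is not conserved level by level. Instead, \eqref{eq:order} says that the outgoing radii dominate the incoming radii in the increasing convex order. Inequalities of this type are standard in optimization under stochastic dominance \cite{DR}.

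\begin{proposition}[Containment]\label{prop:inner}
$H_K\subseteq\conv(X)$.
\end{proposition}

\begin{proof}
As $X$ is compact, it is enough to compare the maxima of an arbitrary linear function $a'x+c'z$. Put $(\bar a_e,\bar c_e)=(|a_i|,c_i)$ for $e\in E_i$, and $(\bar a_e,\bar c_e)=(0,0)$ for unlabeled arcs. For a node $u$ and $r\ge0$, let
\[
U_u(r)=\max_{o\text{--}u\text{ paths }\Pi}\Big\{r\sqrt{\textstyle\sum_{e\in\Pi}\bar a_e^2}+\sum_{e\in\Pi}\bar c_e\Big\}.
\]
Each $U_u$ is convex and nondecreasing, $U_o=0$, and $U_t(1)=\max_X(a'x+c'z)$. For an arc $e=(u,w)$ and $r,b\ge0$, Cauchy--Schwarz gives
\[
U_u(r)+\bar a_eb+\bar c_e\le U_w\big(\sqrt{r^2+b^2}\big).
\]
Let $(f,g,\xi)\in C_\mu$ with $f+g>0$, and take $r=r_p$ and $b=\xi/(f+g)$. The cone constraint, with the monotonicity and convexity of $U_w$, yields
\[
\bar a_e\xi+\bar c_e(f+g)\le f\,U_w(r_q)+g\,U_w(r_{q+h})-(f+g)\,U_u(r_p).
\]
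This also holds if $f+g=0$, because then $\xi=0$. Summing over all arcs and moves and using \eqref{eq:link}, we obtain for $(x,z)\in H_K$
\[
a'x+c'z\le\sum_jI_{tj}U_t(r_j)+\sum_{u\ne o,t}\sum_j(I_{uj}-O_{uj})U_u(r_j).
\]
On the grid, $U_u$ equals a constant plus a nonnegative combination of the functions $(r-r_l)_+$. By \eqref{eq:flow} and \eqref{eq:order}, the double sum is nonpositive. Also $\sum_jI_{tj}=1$ by \eqref{eq:flow}, so the first sum is at most $U_t(1)$.
\end{proof}

For the opposite direction, we show that the guaranteed norm $s_p$ can be split in any proportion between the next coordinate and the later ones.

\begin{lemma}[Splitting]\label{lem:split}
For every level $p$ and every $\omega\in[0,\pi/2]$, there are $(f_\mu,g_\mu,\xi_\mu)\in C_\mu$, indexed by the moves $\mu=(j,q,h)$, such that
\begin{align*}
\sum_\mu(f_\mu+g_\mu)&=1,&\sum_\mu r_j(f_\mu+g_\mu)&=r_p,\\
\sum_\mu\xi_\mu&\ge s_p\sin\omega,&\sum_\mu(s_qf_\mu+s_{q+h}g_\mu)&\ge s_p\cos\omega.
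\end{align*}
\end{lemma}

\begin{proof}
If $p=K$, use the move $(K,K-1,1)$ with $(f,g,\xi)=(0,1,0)$. Assume from now on that $p<K$. We measure angles in $\R^2_+$ from the second axis, so $v_j$ has angle $j\varphi$ and norm $\nu_j$.

\emph{Chords.} Let $\gamma=-\ln\cos\varphi$, so that $\nu_{j+1}=e^\gamma\nu_j$. On $[0,\pi/4]$ we have $y^2/2\le-\ln\cos y\le y^2$, and in particular $\varphi^2/2\le\gamma\le\varphi^2$. Since $v_{q+1}-v_q$ is orthogonal to $v_q$,
\begin{equation}\label{eq:short}
\|v\|_2\ge\nu_q\qquad\text{for all }v\in[v_q,v_{q+1}].
\end{equation}
For longer chords, projection onto the bisector of the two endpoints gives
\begin{equation}\label{eq:long}
\|v\|_2\ge\nu_q\cos(h\varphi/2)\ge\nu_qe^{-\gamma h^2/2}\qquad\text{for all }v\in[v_q,v_{q+h}].
\end{equation}

\emph{A single move.} Let $\tau(\psi)=\arccos(\cos\psi\cos\omega)$ on $[0,\pi/2]$. Then $\psi\le\tau(\psi)\le\pi/2$. The map $\tau$ is $1$-Lipschitz, because $\tau'(\psi)=\sin\psi\cos\omega/\sin\tau(\psi)\in[0,1]$ for $\psi>0$.

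Let $w=(r_j,\sigma)\in\R_+^2$ be nonzero with angle $\psi$. Say that a move $\mu=(j,q,h)$ \emph{serves} $w$ if $q\varphi\le\tau(\psi)\le(q+h)\varphi$ and all points of $[v_q,v_{q+h}]$ have norm at least $\|w\|_2$. The vector
\[
\bar w=\Big(\sqrt{r_j^2+\sigma^2\sin^2\omega},\ \sigma\cos\omega\Big)
\]
has norm $\|w\|_2$ and angle $\tau(\psi)$. If $\mu$ serves $w$, the ray through $\bar w$ meets the chord at a point $fv_q+gv_{q+h}\ge\bar w$. Reading the two coordinates, we get
\begin{equation}\label{eq:serve}
f+g=1,\qquad(f,g,\sigma\sin\omega)\in C_\mu,\qquad s_qf+s_{q+h}g\ge\sigma\cos\omega.
\end{equation}
We distinguish two cases according to $\Delta=\tau(p\varphi)/\varphi-p\in[0,K-p]$.

\emph{Case $\Delta<20$.} Let $q=\min\{p+\lfloor\Delta\rfloor,K-1\}\ge p$. Then $(p,q,1)$ is a move, and it serves $v_p$ by \eqref{eq:short}. The claim follows from \eqref{eq:serve}.

\emph{Case $\Delta\ge20$.} Let $h$ be the power of two with $5h^2\le\Delta<20h^2$, so that $2\le h\le K$. Let $J$ consist of the two levels $h\lfloor p/h\rfloor$ and $h\lfloor p/h\rfloor+h$. Choose convex weights $\lambda_j$ with $\sum_{j\in J}\lambda_jr_j=r_p$, and put
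\[
\bar s=\sum_{j\in J}\lambda_js_j,\qquad G=2\gamma h^2\nu_p^2,\qquad\sigma_j=\sqrt{s_j^2+G}.
\]
By \eqref{eq:long} and $2h\le h^2$,
\[
r_p^2+\bar s^2\ge\nu_p^2e^{-2\gamma h-\gamma h^2}\ge\nu_p^2e^{-2\gamma h^2}\ge\nu_p^2-G.
\]
Thus $\bar s^2+G\ge s_p^2$, and the convexity of $s\mapsto\sqrt{s^2+G}$ gives
\begin{equation}\label{eq:mean}
\sum_{j\in J}\lambda_j\sigma_j\ge s_p.
\end{equation}

We claim that for each $j\in J$ some move serves $w_j=(r_j,\sigma_j)$. Since $\|w_j\|_2^2=\nu_j^2+G$ and $|j-p|\le h$,
\begin{equation}\label{eq:norm}
1\le e^{-2\gamma h}+2\gamma h^2\le\frac{\|w_j\|_2^2}{\nu_p^2}\le e^{2\gamma h}+2\gamma h^2\le e^{3\gamma h^2}.
\end{equation}
The sine of the angle between $v_j$ and $w_j$ is at most
\[
\frac{\|w_j-v_j\|_2}{\|w_j\|_2}\le\frac{\sqrt G}{\nu_p}\le\sqrt2\,h\varphi.
\]
That angle is therefore at most $(\pi/2)\sqrt2\,h\varphi\le3h\varphi$. So the angle $\psi_j$ of $w_j$ satisfies $|\psi_j-p\varphi|\le4h\varphi$, and hence $|\tau(\psi_j)/\varphi-p-\Delta|\le4h$.

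Choose a multiple $q$ of $h$ with $0\le q\le K-h$ and $q\le\tau(\psi_j)/\varphi\le q+h$. Then
\[
q-p\ge\Delta-5h\ge2h^2\qquad\text{and}\qquad0\le q-j\le\Delta+5h\le23h^2.
\]
By the second estimate, $(j,q,h)$ is a move. By the first estimate and \eqref{eq:long}, all points of $[v_q,v_{q+h}]$ have norm at least $\nu_pe^{3\gamma h^2/2}$, which is at least $\|w_j\|_2$ by \eqref{eq:norm}. This proves the claim.

Multiply the two triples given by \eqref{eq:serve} by the weights $\lambda_j$, and set all other triples to zero. The two equations of the lemma hold by the choice of $\lambda_j$, and the two inequalities follow from \eqref{eq:mean}.
\end{proof}

\begin{proposition}[Accuracy]\label{prop:outer}
$\theta_K*\conv(X)\subseteq H_K$.
\end{proposition}

\begin{proof}
Since $H_K$ is convex, we only need $(\theta_Kx,z)\in H_K$ for $(x,z)\in X$. Take an $o$--$t$ path $e_1,\dots,e_L$ with label set $z$, and set all variables off this path to zero. Let $b_l=|x_i|$ if $e_l\in E_i$, and $b_l=0$ if $e_l$ is unlabeled. Let $\beta_l=(b_{l+1}^2+\dots+b_L^2)^{1/2}$.

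We assign the variables arc by arc. After $e_l$, the distribution $\pi_l$ of the ending level will satisfy
\begin{equation}\label{eq:inv}
\sum_p\pi_l(p)\,s_p\ge\theta_K\beta_l.
\end{equation}
For $l=0$, let $\pi_0$ be the unit mass at level $0$. Then \eqref{eq:inv} holds because $s_0=\theta_K$ and $\beta_0\le1$.

For $l\ge1$, choose $\omega\in[0,\pi/2]$ with $(b_l,\beta_l)=\beta_{l-1}(\sin\omega,\cos\omega)$. Apply Lemma~\ref{lem:split} to every level $p$, and assign to $e_l$ the average of the resulting triples with weights $\pi_{l-1}(p)$. The cone constraints hold by convexity, and $e_l$ carries one unit of flow.

The mass at each radius $r_p$ is spread over starting radii with mean $r_p$. By Jensen's inequality, \eqref{eq:order} holds at the tail of $e_l$ when $l\ge2$. The two inequalities of the lemma, combined with \eqref{eq:inv} for $l-1$, give $\sum_\mu\xi_{e_l\mu}\ge\theta_Kb_l$ and \eqref{eq:inv} for $l$. After $L$ steps, all of \eqref{eq:H} holds for $(\theta_Kx,z)$.
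\end{proof}

The two propositions combine into the main result.

\begin{theorem}\label{thm:main}
Let $Z$ have a diagram with $m$ arcs, and let $K\ge2$ be a power of two. The set $Q_K=\theta_K^{-1}*H_K$ has an SOCP formulation of size $O(mK\log K)$, and
\[
\conv(X)\subseteq Q_K\subseteq\theta_K^{-1}*\conv(X),\qquad\theta_K=\cos^K\frac{\pi}{2K}\ge1-\frac{\pi^2}{8K}.
\]
In particular, for every $0<\varepsilon\le1/2$ there is a relaxation with gap at most $1+\varepsilon$ and size $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. The implied constants are absolute.
\end{theorem}

\begin{proof}
The inclusions are Propositions~\ref{prop:inner} and~\ref{prop:outer}. There are $O(K\log K)$ variables and cones per arc, $O(K)$ constraints for each of at most $m+1$ nodes, and $O(n)$ constraints \eqref{eq:link}, where $n\le m$. The bound on $\theta_K$ follows from $\cos\varphi\ge1-\varphi^2/2$ and Bernoulli's inequality. If $K$ is the least power of two with $K\ge2/\varepsilon$, then $\theta_K\ge1-2\varepsilon/3\ge1/(1+\varepsilon)$.
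\end{proof}

Theorem~\ref{thm:main} gives the exact description $\conv(X)=\bigcap_KQ_K$. In contrast with \eqref{eq:GX}, every set in this intersection is explicit, and each one alone has gap $1+O(1/K)$. Adding $\sum_ix_i^2/z_i\le1$ to $Q_K$ costs $n$ more cones and makes the relaxation exact at binary $z$.

\begin{example}
For $Z=\{0,1\}^n$, join nodes $i-1$ and $i$ by two arcs, one labeled $i$ and one unlabeled. The size is $O(n\varepsilon^{-1}\log\varepsilon^{-1})$. Linear growth in $n$ is optimal, since the hull has dimension $2n$. By Proposition~\ref{prop:hard} with $\varepsilon=2^{-n}$, no bound of the form $n^{O(1)}\varepsilon^{-o(1)}$ is possible.
\end{example}

\begin{example}
For $Z=\{z:\|z\|_1\le k\}$, let the nodes record the position and the number of ones so far. The feasible region of sparse principal component analysis thus has a relaxation with gap $1+\varepsilon$ and size $O(nk\,\varepsilon^{-1}\log\varepsilon^{-1})$.
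\end{example}

\begin{example}
The theorem also covers some non-separable constraints. We borrow the Gram--Schmidt diagrams used for epigraphs in \cite{CFGHL}. Let $\Sigma\succ0$ be tridiagonal, and let
\[
X_\Sigma=\{(y,z)\in\R^n\times\{0,1\}^n:\ y'\Sigma y\le1,\ y\circ(\ones-z)=0\}.
\]
Take the diagram whose nodes record the position and the length of the current run of ones. It has $O(n^2)$ arcs. Along a path, orthonormalize the selected unit vectors in increasing order, in the inner product given by $\Sigma$. Different runs are orthogonal, so the vector $u_e$ produced at a labeled arc $e$ depends only on $e$. The feasible $y$ for this path are the sums $\sum_eu_ex_e$ over its labeled arcs with $\sum_ex_e^2\le1$.

Now give every labeled arc its own label, and let $X$ be the resulting set. Then $X_\Sigma$ is the image of $X$ under $y=\sum_eu_ex_e$ and $z_i=\sum_{e\in E_i}z_e$. This map commutes with convex hulls and with the scaling $*$. Hence $\conv(X_\Sigma)$ is approximated within a factor $1+\varepsilon$ in the radius at size $O(n^2\varepsilon^{-1}\log\varepsilon^{-1})$, whatever the condition number of $\Sigma$.
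\end{example}

\section{Relaxations in the original variables}\label{sec:relax}

We now determine how far the relaxations of \cite{GX} are from the hull. The perspective relaxation is treated in \S\ref{sec:persp}, and finite parts of \eqref{eq:GX} in \S\ref{sec:trunc}.

\subsection{Perspective relaxation with big-M inequalities}\label{sec:persp}

Let $R=\{(x,z)\in R_{\rm persp}:\ |x_i|\le z_i,\ i\in[n]\}$. If $|Z|=1$ then $R=X$, so assume $|Z|\ge2$. Define
\[
d(Z)=\max\{|S\setminus T|:\ S,T\in Z\text{ are adjacent vertices of }\conv(Z)\}.
\]
The bases or the independent sets of a matroid have $d(Z)=1$; see \cite[Chapter 40]{Sch}.

\begin{theorem}\label{thm:gap}
For every $Z$ with $|Z|\ge2$,
\[
\gap(R)=\begin{cases}
\sqrt{d(Z)}&\text{if }d(Z)\ge2,\\
\sqrt{9/8}&\text{if }d(Z)=1\text{ and some member of $Z$ has at least two elements},\\
1&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
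Write $d=d(Z)$. We first reduce to the edges of $\conv(Z)$, as is done for linear objectives in \cite{AG}. A point of $R$ has the form $(y\circ z,z)$, where $y\in[-1,1]^n$ and $z$ lies in the polytope
\[
\Big\{z\in\conv(Z):\ \sum_iy_i^2z_i\le1\Big\}.
\]
Conversely, all such points are in $R$. For fixed $y$ the point is linear in $z$, so it is enough to treat the vertices of this polytope. A vertex in $Z$ gives a point of $X$. Any other vertex is $z=\lambda\ones_S+(1-\lambda)\ones_T$, with $S,T$ adjacent and $0<\lambda<1$.

For such a $z$, let $A$, $B$ and $C$ be the sums of $y_i^2$ over $S\setminus T$, $T\setminus S$ and $S\cap T$. Then
\begin{equation}\label{eq:ABC}
A,B\le d,\qquad\lambda A+(1-\lambda)B\le1-C.
\end{equation}
An edge is a face. Hence $(\theta y\circ z,z)\in\conv(X)$ exactly when $\theta y\circ z=\lambda x^S+(1-\lambda)x^T$ for vectors $x^S,x^T$ in the unit ball, supported on $S$ and $T$. This forces $x^S=\theta y$ on $S\setminus T$ and $x^T=\theta y$ on $T\setminus S$. On $S\cap T$ we are left with a weighted sum of two balls. The condition is therefore
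\begin{equation}\label{eq:test}
\theta^2A\le1,\qquad\theta^2B\le1,\qquad\theta\sqrt C\le\lambda\sqrt{1-\theta^2A}+(1-\lambda)\sqrt{1-\theta^2B}.
\end{equation}

\emph{Upper bounds.} Let $\theta$ be the reciprocal of the claimed gap. The first two conditions in \eqref{eq:test} follow from \eqref{eq:ABC}. Denote the last right-hand side in \eqref{eq:test} by $F$. If $d\ge2$, then $\sqrt{1-u}\ge1-u$ on $[0,1]$ gives
\[
F\ge1-\theta^2(1-C)\ge\tfrac12+\theta^2C\ge\theta\sqrt C.
\]
If $d=1$ and $\theta^2=8/9$, then concavity gives $\sqrt{1-8u/9}\ge1-2u/3$ on $[0,1]$. Thus
\[
F\ge1-\tfrac23(1-C)=\frac{1+2C}{3}\ge\frac{2\sqrt{2C}}{3}=\theta\sqrt C.
\]
In the remaining case distinct members of $Z$ are disjoint, so $C=0$.

\emph{Lower bounds.} If $d\ge2$, take adjacent $S,T$ with $|S\setminus T|=d$. Set $y=\ones_{S\setminus T}$ and $\lambda=1/d$. This gives a point of $R$, and \eqref{eq:test} requires $\theta^2d\le1$.

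In the second case, a member with at least two elements meets each of its neighbors. After exchanging names if needed, we have adjacent $S,T$ with $S\setminus T=\{i\}$ and some $j\in S\cap T$. Set $\lambda=1/2$, $y_i=1$, $y_j=1/\sqrt2$, and $y=0$ elsewhere. This gives a point of $R$ with $(A,B,C)=(1,0,1/2)$. Now \eqref{eq:test} requires $\sqrt2\,\theta\le1+\sqrt{1-\theta^2}$, that is, $\theta^2\le8/9$.
\end{proof}

\begin{remark}
The big-M inequalities are essential here. Without them one may take $A=1/\lambda$ and $B=C=0$ on an edge with $S\setminus T\ne\emptyset$. Letting $\lambda\to0$ shows that $\gap(R_{\rm persp})=\infty$.
\end{remark}

\begin{remark}
Suppose that $c'z\le0$ on $Z$, as in \cite[Proposition 4]{GX}. Let $\zeta^*$ and $\zeta_Q$ be the minima of $a'x+c'z$ over $X$ and over a closed relaxation $Q$ with finite gap $\rho$. For $(x,z)\in Q$ we have $\zeta^*\le a'x/\rho+c'z\le(a'x+c'z)/\rho$, so $\zeta_Q\le\zeta^*\le\zeta_Q/\rho$. The factor $4/5$ obtained there for $R_{\rm persp}$ thus becomes $\sqrt{8/9}>0.942$ for $R$ on every matroid, and $\theta_K$ for $Q_K$ on every $Z$.
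\end{remark}

\subsection{Adding finitely many polyhedra}\label{sec:trunc}

One might hope to match Theorem~\ref{thm:main} by adding to $R$ a few well-chosen polyhedra from \eqref{eq:GX}. This fails even if complete descriptions of them are available.

\begin{proposition}\label{prop:trunc}
Let $Z=\{0,1\}^n$ and $\ell=\lfloor(n-1)/8\rfloor\ge1$. If $\mathcal A\subseteq\R^n$ has fewer than $e^{\ell/4}$ elements, then $R\cap\bigcap_{\alpha\in\mathcal A}P(\alpha)$ has gap exactly $\sqrt{9/8}$.
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:gap}. For the lower bound, fix $\ell$ disjoint blocks of eight indices in $[n-1]$. Form a set $W$ by picking one index from each block, uniformly and independently, and let $u=\ones_W/\sqrt\ell\in\R^{n-1}$.

For a unit vector $\beta\in\R_+^{n-1}$, the sum $\sum_{i\in W}\beta_i$ has mean at most $\sqrt{\ell/8}$. The squared ranges of its $\ell$ terms add up to at most one. By Hoeffding's inequality, it exceeds $\sqrt{\ell/2}$ with probability at most $e^{-\ell/4}$. A union bound gives a choice of $u$ such that
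\[
\sqrt2\sum_{i<n}|\alpha_i|u_i\le\sqrt{\textstyle\sum_{i<n}\alpha_i^2}\qquad\text{for all }\alpha\in\mathcal A.
\]
So the point with $x=(\sqrt2u,0)$ and $z=(\ones,0)$ lies in every $P(\alpha)$ with $\alpha\in\mathcal A$. The same is true of the point with $x=(0,\dots,0,1)$ and $z=(\ones,1)$. Their midpoint has $x=(u/\sqrt2,1/2)$ and $z=(\ones,1/2)$, and it also lies in $R$. For this point $\lambda=1/2$ and $(A,B,C)=(1,0,1/2)$, so \eqref{eq:test} again requires $\theta^2\le8/9$.
\end{proof}

\section{Conclusion}

The hull of a quadratic constraint with indicators has no compact exact semidefinite formulation in general. Once the radius may grow by a factor $1+\varepsilon$, however, it has an explicit SOCP formulation that is linear in the size of a diagram for $Z$ and nearly linear in $1/\varepsilon$. For unconstrained indicators, the perspective relaxation with big-M inequalities stops at $\sqrt{9/8}$, even with subexponentially many polyhedra $P(\alpha)$ added. The best exponent of $1/\varepsilon$ remains open: our results place it between a positive constant and one.

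\end{document}
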